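# Exact expressions and one-sample bounds for double descent under i.i.d. random design

Claude

*Autonomous unpublished manuscript*

## Abstract

Dereziński, Liang and Mahoney computed the mean squared error (MSE) of the minimum norm linear estimator exactly, after replacing the i.i.d. training sample with a determinantal surrogate. They conjectured that, for well-conditioned Gaussian data in dimension $d$, this replacement costs a relative error of $O(1/d)$. We give exact non-asymptotic expressions for the i.i.d. sample itself. They hold for every distribution with a density, and for Gaussians they reduce to an explicit double integral. We then show that a Gaussian design is always within one sample of the surrogate: for every covariance, its bias matrix at sample size $n$ lies between the surrogate bias matrices at sizes $n+1$ and $n-1$, and a similar bound holds for the variance. The shift by one is optimal. This proves the conjecture, with explicit constants and in a form that needs no bound on the condition number. Finally, we extend the $O(1/d)$ rate to non-Gaussian designs built from independent coordinates with eight moments and bounded densities.

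## 1 Introduction

The error of an unregularized learning method need not decrease as the training sample grows. It often peaks when the number of samples is close to the number of parameters, and falls on both sides of that point. This is the *double descent* curve (Belkin et al., 2019). Its basic model is linear regression with an $n\times d$ data matrix $X$, responses $y$, and the Moore–Penrose estimator $X^\dagger y$. For $n>d$ this estimator is ordinary least squares, and for $n<d$ it is the interpolant of smallest norm.

Even in this model, finite-sample formulas are hard to obtain when the features are correlated. Dereziński, Liang and Mahoney (2020), henceforth DLM, obtained them by changing the design. They made the sample size random and reweighted the sample by a determinant. For the usual i.i.d. design, they showed that their *surrogate* formulas are correct in the limit $n,d\to\infty$ under a bounded condition number, and they conjectured the rate of convergence. Later non-asymptotic comparisons have errors of square-root order, or restrict the spectrum and the sample size (Section 2).

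We work with the i.i.d. design throughout. We first observe that it is exactly a mixture of determinantal designs, which gives its MSE (Theorem 1). We then prove an inequality for Gaussian rank-one updates that locates this MSE to within one sample of the surrogate formulas (Theorem 2). That argument uses no concentration of measure, so it applies to every spectrum and every dimension.

### 1.1 Main results: exact MSE and the one-sample bound

Let the rows $x_i^\top$ of $X$ be i.i.d. from a distribution $\mu$ with $\Sigma=\mathbb E[xx^\top]\succ0$.

**Assumption 1 (Linear model).** We have $y=Xw^*+\xi$, where $\mathbb E[\xi\mid X]=0$ and $\mathbb E[\xi\xi^\top\mid X]=\sigma^2I$.

**Assumption 2 (Density).** The distribution $\mu$ has a Borel density $f$ on $\mathbb R^d$.

Under Assumption 1, $\mathrm{MSE}=\mathbb E\|X^\dagger y-w^*\|^2$ splits as
$$
\mathrm{MSE}=\sigma^2V_n+w^{*\top}B_nw^*,\qquad V_n=\mathbb E\,\mathrm{tr}(X^\top X)^\dagger,\qquad B_n=\mathbb E[I-X^\dagger X].\tag{1}
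$$

For a $d\times d$ matrix $M$, define scalars $e_k(M)$ and matrices $T_k(M)$ by
$$
\det(I+zM)=\sum_k e_k(M)z^k,\qquad \mathrm{adj}(I+zM)=\sum_kT_k(M)z^k .
$$

**Definition 1.** For a linear subspace $L$ of dimension $d-2$, let $\nu_L$ be the measure with density $2\pi f$ with respect to Lebesgue measure on $L$. For $U\in\mathbb R^{d\times2}$, let $\nu_U(dx)=e^{-\|U^\top x\|^2/2}\mu(dx)$. We write $m_L,m_U$ for the total masses of these measures and $M_L,M_U$ for their second moment matrices $\int xx^\top d\nu$. The uniform probability measure on such subspaces is $dL$.

**Theorem 1 (Exact MSE for the i.i.d. design).** *Under Assumptions 1 and 2, the following holds in $[0,\infty]$:*
$$
\mathrm{MSE}=\begin{cases}
\displaystyle\binom{d-2}{n}^{-1}\int\Big(\sigma^2\,m_L\,e_{n-1}(M_L)+w^{*\top}T_n(M_L)\,w^*\Big)\,dL, & 1\le n\le d-2,\\[3mm]
\displaystyle\frac{\sigma^2\,n!}{(2\pi)^d\,(n-d+1)!}\int_{\mathbb R^{d\times 2}} m_U^{\,n-d+1}\,e_{d-1}(M_U)\,dU, & n\ge d .
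\end{cases}
$$
*If $\mu=\mathcal N(0,\Sigma)$ and $2\le n\le d-2$, then with $R_t=\Sigma(I+t\Sigma)^{-1}$,*
$$
B_n=\frac18\int_0^\infty\!\!\int_0^\infty\frac{|s-t|\,(st)^{(n-3)/2}}{\sqrt{\det(I+s\Sigma)\det(I+t\Sigma)}}\;[abz^{n-2}]\,\mathrm{adj}(I+aR_s+bR_t+z\Sigma)\,ds\,dt\tag{2}
$$
*and $V_n=\mathrm{tr}\big(\Sigma^{-1}(I-B_n)\big)/(d-n-1)$. Here $[abz^{n-2}]$ extracts the coefficient of that monomial.*

The theorem omits $n=d-1$. At that size $V_n=\infty$ whenever $f$ is bounded below near the origin, because $\|u\|^{-2}$ is not integrable near zero in the plane.

For general $\mu$, an exact formula must involve more than $\Sigma$. Indeed, for $n<d$, multiplying the rows by independent copies of a scalar $r$ with $\mathbb Er^2=1$ preserves $\Sigma$ but multiplies $V_n$ by $\mathbb Er^{-2}$. Formula (2) gives the mean projection of the matrix angular central Gaussian distribution, for which DLM (Appendix F) noted that no expression was known.

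We next compare with the surrogate. Put $h(t)=t/(1+t)$ and $N(\gamma)=\mathrm{tr}\,h(\gamma\Sigma)$. For real $k\in[0,d)$, let $\gamma_k$ solve $N(\gamma_k)=k$, and set
$$
\mathcal B_k=(I+\gamma_k\Sigma)^{-1},\qquad \mathcal B_d=0 .
$$
By Theorem 1 of DLM, the surrogate MSE is
$$
\mathcal M_n=\begin{cases}\sigma^2(1-\alpha_n)\gamma_n+w^{*\top}\mathcal B_nw^*,& n<d,\\ \sigma^2\,\mathrm{tr}(\Sigma^{-1})\,(1-e^{d-n})/(n-d),& n>d,\end{cases}
\qquad\alpha_n=\det(I-\mathcal B_n).
$$

**Theorem 2 (One-sample bound).** *Let $\mu=\mathcal N(0,\Sigma)$ with any $\Sigma\succ0$. Then*
$$
\mathcal B_{n+1}\preceq B_n\preceq\mathcal B_{n-1}\quad(1\le n\le d-1),\qquad\qquad \gamma_n\le V_n\le\gamma_{n+1}\quad(1\le n\le d-2).
$$

None of the four indices can be improved by a fixed fraction of a sample (Proposition 2).

Theorem 2 also describes implicit regularization. We have $\mathbb E[X^\dagger y]=(I-B_n)w^*$, and $B_n$ is diagonal in any eigenbasis of $\Sigma$. So along each eigenvector, the mean of the estimator equals a population ridge solution with penalty in $[1/\gamma_{n+1},\,1/\gamma_{n-1}]$.

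To express the bound as a relative error, let $\omega_n=\mathrm{tr}\big(\mathcal B_n(I-\mathcal B_n)\big)$. Whenever we divide by $\mathcal M_n$, we assume that it is nonzero.

**Corollary 1.** *Let $\mu=\mathcal N(0,\Sigma)$, $n\le d-2$ and $\omega_n>1$. Under Assumption 1,*
$$
1-\frac1{\omega_n}\ \le\ \frac{\mathrm{MSE}}{\mathcal M_n}\ \le\ \frac1{(1-1/\omega_n)(1-e^{n-d})}.
$$
*Moreover:*

1. *If $\Sigma$ has condition number $\kappa$, then $\omega_n\ge n(d-n)/(d\sqrt\kappa)$.*
2. *If $\Sigma$ has eigenvalues $j^{-a}$ with $a\ge0$, and $d\ge2n$, then $\omega_n\ge n/(2+2\cdot4^a)$.*

Conjecture 1 of DLM states that $|\mathrm{MSE}/\mathcal M_n-1|=O(1/d)$ for Gaussian data with bounded $\kappa$ and a fixed ratio $n/d\neq1$. Item 1 proves it for $n<d$. For $n>d$ it follows from the classical formula $V_n=\mathrm{tr}(\Sigma^{-1})/(n-d-1)$. Item 2 gives the rate $O(1/n)$ uniformly in $d$, for spectra whose condition number is unbounded.

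The same rate holds without Gaussianity.

**Theorem 3 (Optimal rate for non-Gaussian designs).** *Let Assumption 1 hold, and let $x=\Sigma^{1/2}z$. Suppose that the coordinates of $z$ are independent, with mean zero, variance one, eighth moments at most $K$, and densities bounded by $K$. Suppose also that $\Sigma$ has condition number at most $\kappa$, that $\eta\le n/d\le1/\eta$, and that $|n/d-1|\ge\eta$ for some $\eta>0$. There is $C=C(K,\kappa,\eta)$ such that, for $d\ge C$,*
$$
\Big|\frac{\mathrm{MSE}}{\mathcal M_n}-1\Big|\le\frac Cd .
$$

The consistency theorem of DLM assumes sub-Gaussian coordinates and gives no rate. Theorem 3 weakens the tail condition and adds a density bound. Some anti-concentration is needed: coordinates with $\Pr(|z_j|\le\epsilon)\ge1/\log(1/\epsilon)$ for small $\epsilon$ give $V_n=\infty$.

## 2 Related work

Three lines of work are closest to ours.

**Double descent.** The exact risk for isotropic Gaussian features appears in Belkin, Hsu and Xu (2020). Hastie et al. (2022) treat general covariances in the proportional regime. Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove dimension-free approximations for the prediction risk. Those results hold with high probability for broad classes of designs, and their errors involve unspecified constants and parameters of the spectrum. We study the expected estimation error, as DLM do, and our bounds do not replace theirs.

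**Expected projections and sketching.** The closest earlier result is due to Dereziński, Liang, Liao and Mahoney (2020). For sub-Gaussian designs they compare $B_n$ with $\mathcal B_n$ up to a factor $1\pm O(r^{-1/2})$, where $r=\mathrm{tr}\,\Sigma/\|\Sigma\|$ and $r/n$ is a fixed constant larger than one. Our proof of Theorem 3 carries their leave-one-out expansion one order further.

Dereziński and Rebrova (2024) obtain the same order of error for $I-B_n$ when $r$ is sufficiently large compared with $n$. They also bound its smallest eigenvalue for Gaussian designs with $n$ up to about $d/4$. Dereziński, LeJeune, Needell and Rebrova (2024) give a one-sided bound for sparse sketches and arbitrary spectra, losing a factor $\log n$ in the sample size. For Gaussian designs, Theorem 2 is two-sided, has no condition on $r$, and loses a single sample. Epperly and Webber (2026) determine the worst-case error of the randomized SVD, refining Halko, Martinsson and Tropp (2011). Corollary 2 below bounds that error from both sides for each individual spectrum.

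**Exact formulas.** Cook and Forzani (2011) compute moments of the pseudoinverse of an isotropic singular Wishart matrix. For general covariance, Imori and von Rosen (2020) give bounds and Bodnar and Parolya (2024) give asymptotics. Recher et al. (2012) write the eigenvalue density of a real correlated Wishart matrix as a double integral, which in principle determines $V_n$ for Gaussians. Like them, we represent an inverse determinant by a Gaussian integral.

Lemma 1 is a case of the Blaschke–Petkantschin formula; see Sharifitabar (2020) for a derivation of that formula through Gaussian matrices. Lemma 2 is a fixed-size version of calculations in DLM and in Dereziński, Warmuth and Hsu (2022). To our knowledge, these two tools have not previously been combined to compute the risk of an i.i.d. design.

## 3 I.i.d. designs as determinantal mixtures

In this section we explain how a determinant appears without any change to the design. Proofs are in Appendix A.

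**Preliminaries.** We write $A=XX^\top$ and $P=X^\dagger X$. When $X$ has rank $n$, we have $P=X^\top A^{-1}X$ and $\mathrm{tr}(X^\top X)^\dagger=\mathrm{tr}A^{-1}$. For a measure $\nu$ on $\mathbb R^d$, $\nu^n$ is the product measure on the rows of $X$.

Restricting the rows to a random subspace of codimension $c$ produces the Jacobian $\det(A)^{c/2}$. The choice $c=2$ makes this the weight of a determinantal design.

**Lemma 1.** *Under Assumption 2, for $1\le n\le d-2$ and measurable $F\ge0$,*
$$
\mathbb E F(X)=\frac{(d-2-n)!}{(d-2)!}\int\!\!\int\det(A)\,F(X)\,\nu_L^n(dX)\,dL .
$$

Taking $n=1$ and $F=1$ shows that $M_L$ is finite for almost every $L$. The inner integrals can be evaluated in closed form.

**Lemma 2.** *Let $\nu$ be a $\sigma$-finite measure with mass $m\le\infty$ and finite second moment matrix $M$. Suppose that $\nu^n$-almost every $X$ has rank $n$. Let $y_i=y(x_i)$ for a function $y(\cdot)$ such that $b=\int y(x)x\,d\nu$ converges absolutely. Then*
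$$
\int\det(A)\,d\nu^n=n!\,e_n(M),\qquad \int\det(A)\,\mathrm{tr}A^{-1}\,d\nu^n=n!\,m\,e_{n-1}(M),
$$
$$
\int\det(A)\,X^\dagger y\,d\nu^n=n!\,T_{n-1}(M)\,b,\qquad\int\det(A)\,(I-P)\,d\nu^n=n!\,T_n(M).
$$

Thus an i.i.d. sample can be generated in two steps. First draw $L$ with density $e_n(M_L)/\binom{d-2}n$. Then draw $n$ points in $L$ with law proportional to $\det(A)\,\nu_L^n(dX)$.

**Proof sketch of Theorem 1.** For $n\le d-2$, substitute Lemma 2 into Lemma 1. For $n\ge d$, and for (2), we write the quantity of interest as a polynomial divided by a determinant, and express the reciprocal of the determinant as a Gaussian integral. The rows then decouple. Appendix C has the full proof.

The mixture also gives the mean of the estimator without a linear model. This is the i.i.d. counterpart of Theorem 2 of DLM.

**Proposition 1 (Implicit regularization).** *Let Assumption 2 hold, $1\le n\le d-2$, and $y_i=y(x_i)$. Suppose that $\mathbb E\|X^\dagger y\|$ and $\mathbb E[|y(x)|/\|x\|]$ are finite. With $b_L=\int y(x)x\,d\nu_L$,*
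$$
\mathbb E[X^\dagger y]=\binom{d-2}n^{-1}\int T_{n-1}(M_L)\,b_L\,dL .
$$

## 4 A rank-one inequality for Gaussian matrices

This section contains the tools behind Theorem 2. Their proofs are in Appendix B.

Let $H\succ0$ be fixed and let $g$ be a standard Gaussian vector. Jensen's inequality bounds the expected leverage $\mathbb E[g^\top(H+gg^\top)^{-1}g]$ by $h(\mathrm{tr}H^{-1})$. The key fact is that the bound remains true with the smaller trace taken *after* the update.

**Lemma 3 (Rank-one inequality).** *For $H\succ0$ and $g\sim\mathcal N(0,I)$,*
$$
\mathbb E\big[g^\top(H+gg^\top)^{-1}g\big]\le h\big(\mathbb E\,\mathrm{tr}(H+gg^\top)^{-1}\big).
$$

Applied to each column of $X$, this bounds all the expected leverages in terms of the same number $V_n$.

**Lemma 4.** *If $\mu=\mathcal N(0,\Sigma)$ and $1\le n\le d-2$, then $0<V_n<\infty$ and $I-B_n\preceq h(V_n\Sigma)$.*

A second relation between $B_n$ and $V_n$ comes from Gaussian integration by parts, in the manner of the Stein–Haff identities.

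**Lemma 5.** *In the same setting, $\mathrm{tr}\big(\Sigma^{-1}(I-B_n)\big)=(d-n-1)V_n$.*

Finally, an elementary duality turns lower bounds into upper bounds.

**Lemma 6.** *Let $\mu=\mathcal N(0,\Sigma)$, and use primes for the quantities associated with $\mathcal N(0,\Sigma^{-1})$. Then $B_n=I-B'_{d-n}$ for $1\le n\le d-1$. Also $\gamma'_{d-k}=1/\gamma_k$ for $0<k<d$, and $\mathcal B_k=I-\mathcal B'_{d-k}$ for $0\le k\le d$.*

**Proof sketch of Theorem 2.** Taking the trace in Lemma 4 gives $N(V_n)\ge n$. Taking the trace against $\Sigma^{-1}$ and using Lemma 5 gives $N(V_n)\le n+1$. Substituting this back into Lemma 4 bounds $B_n$ from below, and Lemma 6 supplies the upper bound. See Appendix D.

## 5 Sharpness and further consequences

We now check that the bounds cannot be tightened, and apply them to two related problems. Proofs are in Appendix F.

**Proposition 2.** *Fix $0<\theta<1$. Each of the inequalities*
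$$
V_n\le\gamma_{n+\theta},\qquad V_n\ge\gamma_{n+\theta},\qquad B_n\succeq\mathcal B_{n+\theta},\qquad B_n\preceq\mathcal B_{n-\theta}
$$
*fails for some Gaussian design with $1\le n\le d-2$. Also, for $\mu=\mathcal N(0,I)$, $w^*=0$ and $n\le d-2$, we have $\mathrm{MSE}/\mathcal M_n-1\ge1/(d-n-1)$. Hence the rate $1/d$ is optimal.*

The first application is to the randomized SVD.

**Corollary 2.** *Let $D$ be a matrix of rank $d$, and let $\Sigma$ be the diagonal matrix of its nonzero squared singular values $\tau_1\ge\dots\ge\tau_d$. Let $S$ be a standard Gaussian matrix with $n$ rows, where $2\le n\le d-1$. Then*
$$
\frac{n-1}{\gamma_n}\ \le\ \mathbb E\big\|D-D(SD)^\dagger SD\big\|_F^2\ \le\ \frac{n-1}{\gamma_{n-1}} .
$$
*The ratio of the lower bound to the upper bound is at least $1-1/\omega_n$.*

Since $n-1\le q+\gamma_{n-1}\sum_{j>q}\tau_j$, the upper bound implies the Halko–Martinsson–Tropp bound $(1+\frac q{n-q-1})\sum_{j>q}\tau_j$ for every $q<n-1$. The bound of Epperly and Webber is slightly smaller than ours on their worst-case spectra. On a polynomially decaying spectrum they report that it overestimates the error by a factor of about 2.5. For such spectra and $d\ge2n$, Corollary 2 is accurate to a factor $1+O(1/n)$.

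The second application is to explicit ridge regularization.

**Corollary 3.** *Let $\mu=\mathcal N(0,\Sigma)$ and $\rho>0$, and let $\tilde\gamma_k$ solve $N(\gamma)+\rho\gamma=k$. For all $n,d\ge1$,*
$$
(I+\tilde\gamma_{n+1}\Sigma)^{-1}\preceq\rho\,\mathbb E(X^\top X+\rho I)^{-1}\preceq(I+\tilde\gamma_{n-1}\Sigma)^{-1}.
$$

## 6 Conclusions

The MSE of the Moore–Penrose estimator can be computed under i.i.d. sampling, because that design is a mixture of determinantal ones. For Gaussian data, the simpler surrogate formulas are accurate to one sample for every covariance. For well-conditioned designs built from independent coordinates, they are accurate to the optimal order $1/d$. We leave open whether a bounded shift in sample size suffices for non-Gaussian designs with arbitrary spectra, and whether the prediction risk obeys a similar bound.

## A Proofs for Section 3

**Proof of Lemma 1.** Let $Z$ be an $n\times d$ standard Gaussian matrix. Let $Z'$ have rows that, given a uniformly random $L$, are independent standard Gaussian vectors in $L$.

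Both laws are invariant under right multiplication by orthogonal matrices. This action is transitive on the matrices with a given Gram matrix. Hence $Z$ and $Z'$ have the same conditional law given their Gram matrices.

These Gram matrices are $n\times n$ Wishart with $d$ and $d-2\ge n$ degrees of freedom. The ratio of their densities is proportional to the determinant, and $\mathbb E\det(Z'Z'^\top)=(d-2)!/(d-2-n)!$. So for $\Phi\ge0$,
$$
\mathbb E\,\Phi(Z)=\frac{(d-2-n)!}{(d-2)!}\,\mathbb E\big[\det(Z'Z'^\top)\Phi(Z')\big].
$$
Take $\Phi(X)=F(X)\prod_if(x_i)/\varphi(x_i)$, where $\varphi$ is the standard Gaussian density on $\mathbb R^d$. The standard Gaussian density on $L$ is the restriction of $2\pi\varphi$, which gives the claim. ∎

**Proof of Lemma 2.** Let $Y$ have rows $a(x_i)^\top$, where $a(x)x^\top$ is $\nu$-integrable. By Cauchy–Binet, $\det(YX^\top)=\sum_{|J|=n}\det(Y_J)\det(X_J)$, where $J$ selects columns. Expanding both determinants and integrating row by row (Andréief's identity) gives
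$$
\int\det(YX^\top)\,d\nu^n=n!\,e_n\Big(\int a(x)x^\top d\nu\Big).\tag{3}
$$
The choice $a(x)=x$ is the first formula.

For the second, $\det(A)\,\mathrm{tr}A^{-1}$ is the sum of the $n$ Gram determinants obtained by deleting one row. Each integrates to $m\,(n-1)!\,e_{n-1}(M)$.

For the third, fix $w\in\mathbb R^d$ and take $a(x)=x+y(x)w$ in (3). The rank-one determinant formula gives
$$
\det(YX^\top)=\det(A)(1+w^\top X^\dagger y),\qquad e_n(M+wb^\top)=e_n(M)+b^\top T_{n-1}(M)w .
$$
Subtract the first formula, and use that $w$ is arbitrary and $T_{n-1}(M)$ is symmetric.

Applying the third formula to linear functions $y(\cdot)$ gives $\int\det(A)P\,d\nu^n=n!\,T_{n-1}(M)M$. Comparing coefficients in $\mathrm{adj}(I+zM)(I+zM)=\det(I+zM)I$ gives $T_n(M)+T_{n-1}(M)M=e_n(M)I$. The fourth formula follows. ∎

**Proof of Proposition 1.** Lemma 1 with $n=1$ and $F(x)=|y(x)|/\|x\|$ shows that $b_L$ converges absolutely for almost every $L$. Since $\nu_L$ has a density on $L$ and $n\le\dim L$, Lemma 2 applies to it. Apply Lemma 1 to the positive and negative parts of each coordinate of $X^\dagger y$, and then use the third formula of Lemma 2. ∎

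## B Proofs for Section 4

For Gaussian designs we may rotate so that $\Sigma=\mathrm{diag}(\tau_1,\dots,\tau_d)$. The columns of $X$ are then $\sqrt{\tau_j}\,g_j$ with independent $g_j\sim\mathcal N(0,I_n)$. For $n\le d$,
$$
A=\sum_j\tau_jg_jg_j^\top,\qquad P_{jj}=\tau_jg_j^\top A^{-1}g_j .
$$
Changing the sign of a column preserves the law of $X$, so $\mathbb EP$ is diagonal.

**Proof of Lemma 3.** *Step 1: one dimension.* Let $\zeta\sim\mathcal N(0,1)$ and $c,\beta>0$. Put
$$
u(c)=\mathbb E\frac1{c+\beta\zeta^2},\qquad a(c)=\mathbb E\frac{\zeta^2}{c+\beta\zeta^2}.
$$
We claim that
$$
a(c)\le\frac{u(c)}{1+\beta u(c)}.\tag{4}
$$
Since $cu(c)+\beta a(c)=1$, this is equivalent to $1-cu(c)\le\beta c\,u(c)^2$.

Let $x=\sqrt{c/\beta}$, and let $\psi=e^{x^2/2}\int_x^\infty e^{-t^2/2}dt$ be the Mills ratio. Then
$$
\mathbb E\frac x{x^2+\zeta^2}=\int_0^\infty e^{-xt}\,\mathbb E\cos(t\zeta)\,dt=\int_0^\infty e^{-xt-t^2/2}dt=\psi .
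$$
So $cu(c)=x\psi$, and the claim becomes $1-x\psi\le\psi^2$. This is the inequality of Birnbaum (1942). It holds because $\mathrm{Var}(\zeta\mid\zeta>x)=1+x/\psi-1/\psi^2$ is nonnegative.

*Step 2: any dimension.* Rotate so that $H^{-1}=\mathrm{diag}(\beta_k)$. Write $\zeta_k$ for the coordinates of $g$, and set
$$
q=\sum_k\beta_k\zeta_k^2,\qquad u=\mathbb E\frac1{1+q},\qquad a_k=\mathbb E\frac{\zeta_k^2}{1+q}.
$$
Condition on all coordinates except $\zeta_k$, and apply (4) with $\beta=\beta_k$ and $c=1+\sum_{l\ne k}\beta_l\zeta_l^2$. The map $t\mapsto t/(1+\beta_kt)$ is concave, so averaging gives $a_k\le u/(1+\beta_ku)$. Equivalently,
$$
a_k\le u(1-\beta_ka_k).\tag{5}
$$
By the Sherman–Morrison formula,
$$
\mathbb E\big[g^\top(H+gg^\top)^{-1}g\big]=1-u=\sum_k\beta_ka_k,\qquad t_*:=\mathbb E\,\mathrm{tr}(H+gg^\top)^{-1}=\sum_k\beta_k(1-\beta_ka_k).
$$
Multiplying (5) by $\beta_k$ and summing gives $1-u\le ut_*$. This rearranges to $1-u\le h(t_*)$. ∎

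**Proof of Lemma 4.** We have $A\succeq(\min_j\tau_j)\sum_jg_jg_j^\top$. The inverse of the Wishart matrix $\sum_jg_jg_j^\top$ has expected trace $n/(d-n-1)$, so $0<V_n<\infty$.

Fix $j$ and condition on $H=\tau_j^{-1}\sum_{l\ne j}\tau_lg_lg_l^\top$, which is positive definite almost surely. Then $(H+g_jg_j^\top)^{-1}=\tau_jA^{-1}$, and Lemma 3 gives
$$
\mathbb E[P_{jj}\mid H]\le h\big(\tau_j\,\mathbb E[\mathrm{tr}A^{-1}\mid H]\big).
$$
Since $h$ is concave, $\mathbb EP_{jj}\le h(\tau_jV_n)$. Both matrices in the claim are diagonal, so this suffices. ∎

**Proof of Lemma 5.** Let $G=(A+\epsilon I)^{-1}$ with $\epsilon>0$, and let $c_j$ be the $j$th column of $X$. The map $X\mapsto GX$ is smooth with bounded derivatives, and
$$
\frac{\partial(GX)_{ij}}{\partial X_{ij}}=G_{ii}-G_{ii}\,c_j^\top Gc_j-(Gc_j)_i^2 .
$$
Integrate by parts in $X_{ij}\sim\mathcal N(0,\tau_j)$ and sum over $i$ and $j$:
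$$
\mathbb E\,\mathrm{tr}(\Sigma^{-1}X^\top GX)=\mathbb E\big[d\,\mathrm{tr}G-\mathrm{tr}G\cdot\mathrm{tr}(GA)-\mathrm{tr}(G^2A)\big].
$$
The integrand on the left is bounded by $\mathrm{tr}\,\Sigma^{-1}$. The one on the right is bounded in absolute value by $(d+n+1)\mathrm{tr}A^{-1}$, which is integrable. Letting $\epsilon\to0$ gives the result. ∎

**Proof of Lemma 6.** Write $X=Z\Sigma^{1/2}$, so that $\ker X=\Sigma^{-1/2}\ker Z$. The subspace $\ker Z$ is uniformly distributed and has dimension $d-n$. It therefore has the law of the row space of a $(d-n)\times d$ standard Gaussian matrix $Z'$. Hence $\ker X$ has the law of the row space of $Z'\Sigma^{-1/2}$, which gives $B_n=I-B'_{d-n}$.

The other statements follow from $h(1/t)=1-h(t)$. The endpoints $k=0$ and $k=d$ hold by definition. ∎

## C Proof of Theorem 1

**The case $n\le d-2$.** Apply Lemma 1 to $F(X)=\sigma^2\mathrm{tr}A^{-1}+w^{*\top}(I-P)w^*$. For almost every $L$, the measure $\nu_L$ satisfies the hypotheses of Lemma 2. The second and fourth formulas of that lemma, together with (1), give the result.

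**The case $n\ge d$.** Here $X$ has rank $d$ almost surely. So $B_n=0$ and
$$
\mathrm{tr}(X^\top X)^{-1}=\frac{e_{d-1}(X^\top X)}{\det(X^\top X)},\qquad\frac1{\det(X^\top X)}=(2\pi)^{-d}\int_{\mathbb R^{d\times2}}\prod_{i=1}^ne^{-\|U^\top x_i\|^2/2}\,dU .
$$
By Tonelli's theorem,
$$
V_n=(2\pi)^{-d}\int\!\!\int e_{d-1}(X^\top X)\,d\nu_U^n\,dU .
$$
The integrand is the sum of the Gram determinants of all $\binom n{d-1}$ sets of $d-1$ rows. By (3), each of them has $\nu_U^n$-integral $m_U^{n-d+1}(d-1)!\,e_{d-1}(M_U)$. This proves the formula.

**The Gaussian case.** The expression for $V_n$ is Lemma 5. For (2), take $\Sigma$ diagonal, so that both sides are diagonal. With $A_{-j}=A-\tau_jg_jg_j^\top$,
$$
1-P_{jj}=\frac{\det A_{-j}}{\det A}=(2\pi)^{-n}\int_{\mathbb R^{n\times2}}\det(A_{-j})\,e^{-\mathrm{tr}(W^\top AW)/2}\,dW .\tag{6}
$$

Let $s,t$ be the eigenvalues of $W^\top W$. Rotating $X$ on the left preserves both its law and $\det A_{-j}$. So the expectation of the integrand in (6) is
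$$
\mathbb E\big[\det(A_{-j})\,e^{-s\|x_1\|^2/2-t\|x_2\|^2/2}\big]=\frac{\widetilde{\mathbb E}\det A_{-j}}{\sqrt{\det(I+s\Sigma)\det(I+t\Sigma)}} .
$$
Under $\widetilde{\mathbb E}$, the rows are independent centered Gaussians with covariances $R_s,R_t,\Sigma,\dots,\Sigma$. All entries of $X$ are thus independent and centered.

By Cauchy–Binet, $\widetilde{\mathbb E}\det A_{-j}$ is the sum of $\prod_i\widetilde{\mathbb E}X_{i,\iota(i)}^2$ over all injections $\iota:[n]\to[d]\setminus\{j\}$. This sum equals
$$
(n-2)!\;[abz^{n-2}]\prod_{l\ne j}\big(1+a(R_s)_{ll}+b(R_t)_{ll}+z\tau_l\big).
$$
The product is the $j$th diagonal entry of the adjugate in (2).

It remains to change variables from $W$ to $(s,t)$. By the joint eigenvalue density of a $2\times2$ Wishart matrix, $(2\pi)^{-n}dW$ induces the measure $c\,|s-t|(st)^{(n-3)/2}\,ds\,dt$ on the unordered eigenvalues. Testing against $e^{-(s+t)/2}$ and substituting $(s,t)=(rp,r(1-p))$ gives
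$$
\frac1c=\int_0^\infty r^{n-1}e^{-r/2}dr\int_0^1|2p-1|\,(p(1-p))^{\frac{n-3}2}dp=2^n(n-1)!\cdot\frac{2^{3-n}}{n-1}=8(n-2)! .
$$
Taking expectations in (6) now yields (2). ∎

## D Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Let $n\le d-2$. The function $N$ is strictly increasing. Taking the trace in Lemma 4 gives $n\le N(V_n)$, so $V_n\ge\gamma_n$.

By Lemmas 5 and 4,
$$
(d-n-1)V_n\le\mathrm{tr}\big(\Sigma^{-1}h(V_n\Sigma)\big)=V_n\,\mathrm{tr}(I+V_n\Sigma)^{-1}=V_n\big(d-N(V_n)\big).
$$
Dividing by $V_n$ gives $N(V_n)\le n+1$, so $V_n\le\gamma_{n+1}$.

Lemma 4 now gives $B_n\succeq(I+V_n\Sigma)^{-1}\succeq\mathcal B_{n+1}$. The bound $B_n\succeq\mathcal B_{n+1}$ also holds for $n=d-1$, since $\mathcal B_d=0$. Applying it to $\Sigma^{-1}$ with sample size $d-n$, and using Lemma 6, we get
$$
B_n=I-B'_{d-n}\preceq I-\mathcal B'_{d-n+1}=\mathcal B_{n-1}
$$
for $1\le n\le d-1$. ∎

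**Proof of Corollary 1.** Put $\pi_j=h(\gamma_n\tau_j)$, so that $\sum_j\pi_j=n$ and $\omega_n=\sum_j\pi_j(1-\pi_j)$. For $\delta\ge-1$,
$$
N((1+\delta)\gamma_n)-n=\sum_j\frac{\delta\,\pi_j(1-\pi_j)}{1+\delta\pi_j}.
$$
If $(1+\delta)\gamma_n=\gamma_{n+1}$, this gives $1\ge\omega_n\delta/(1+\delta)$. If $(1+\delta)\gamma_n=\gamma_{n-1}$, it gives $1\ge\omega_n|\delta|$. Therefore
$$
\frac{\gamma_n}{\gamma_{n+1}}\ge1-\frac1{\omega_n}\quad(n\le d-2),\qquad\frac{\gamma_{n-1}}{\gamma_n}\ge1-\frac1{\omega_n}\quad(n\le d-1).\tag{7}
$$
With $c=1-1/\omega_n$, Theorem 2 and (7) give $c\,\mathcal B_n\preceq B_n\preceq\mathcal B_n/c$ and $\gamma_n\le V_n\le\gamma_n/c$. Also,
$$
\alpha_n=\prod_j\pi_j\le\exp\Big(-\sum_j(1-\pi_j)\Big)=e^{n-d}.
$$
The bounds on $\mathrm{MSE}/\mathcal M_n$ now follow from (1).

For item 1, put $v_j=\pi_j(1-\pi_j)$. Then $\pi_j(1-\pi_l)=\sqrt{v_jv_l\,\tau_j/\tau_l}$. Summing over $j,l$ and using Cauchy–Schwarz,
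$$
n(d-n)\le\sqrt\kappa\Big(\sum_j\sqrt{v_j}\Big)^2\le\sqrt\kappa\,d\,\omega_n .
$$

For item 2, the $\pi_j$ are nonincreasing and sum to $n$. So $\pi_{2n}\le1/2$, which means $\gamma_n\tau_{2n}\le1$. For $j>n/2$ we then have $\gamma_n\tau_j\le4^a$, and hence $1-\pi_j\ge1/(1+4^a)$. Finally, $\sum_{j>n/2}\pi_j\ge n/2$. ∎

## E Proof of Theorem 3

After rescaling $\Sigma$ and $\sigma^2$, we may assume $I\preceq\Sigma\preceq\kappa I$. All implied constants depend only on $K,\kappa,\eta$, and $d$ is large. We write $\|\cdot\|_p$ for the $L^p$ norm of a scalar random variable.

Let $z$ be a vector of any length whose coordinates satisfy the hypotheses. For a fixed vector $a$, square matrix $H$, and orthogonal projection $\Pi$ of rank $r\ge64$,
$$
\|a^\top z\|_8=O(\|a\|),\qquad\|z^\top Hz-\mathrm{tr}H\|_4=O(\|H\|_F),\qquad\big\|1/(z^\top\Pi z)\big\|_{16}=O(1/r).\tag{8}
$$
The first bound is Rosenthal's inequality. The second is Lemma B.26 of Bai and Silverstein (2010) with exponent four. For the third, Theorem 1.1 of Rudelson and Vershynin (2015) states that $\Pi z$ has density at most $(C_0K)^r$ on the range of $\Pi$, with $C_0$ absolute. Hence $\Pr(z^\top\Pi z\le tr)\le(C_1t)^{r/2}$ with $C_1=C_1(K)$, and integrating this tail gives the bound.

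We also use the identity
$$
\frac1s=\frac1{\bar s}-\frac{s-\bar s}{\bar s^2}+\frac{(s-\bar s)^2}{\bar s^2s}.\tag{9}
$$

### E.1 The case $n<d$

Let $Q_k$ project onto the orthogonal complement of the first $k$ rows, and let $s_k=x_k^\top Q_{k-1}x_k$. Then
$$
Q_{k-1}-Q_k=Q_{k-1}x_kx_k^\top Q_{k-1}/s_k .
$$
For $k\le n$, the matrix $\Sigma^{1/2}Q_{k-1}\Sigma^{1/2}$ has rank at least $\eta d$, and its nonzero eigenvalues are at least one. By (8), $\|1/s_k\|_{16}=O(1/d)$. Hölder's inequality then gives, for fixed unit vectors $a,b$,
$$
\|a^\top(Q_{k-1}-Q_k)b\|_2=O(1/d).\tag{10}
$$

Write $Q=Q_{n-1}$, $x=x_n$, $s=s_n$ and $\bar s=\mathbb Es\in[\eta d,\kappa d]$. By the Efron–Stein inequality, exchangeability of the rows, and (10),
$$
\mathrm{Var}(a^\top Qb)=O(1/d).
$$
Replacing one row changes $\mathrm{tr}(\Sigma Q)$ by at most $\kappa$. The bounded differences inequality thus gives $\|\mathrm{tr}(\Sigma Q)-\bar s\|_4=O(\sqrt d)$. Together with (8), this gives $\|s-\bar s\|_4=O(\sqrt d)$.

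The last column of $X^\dagger$ is $Qx/s$. By exchangeability,
$$
V_n=n\,\mathbb E[1/s],\qquad a^\top(I-B_n)b=n\,\mathbb E[\zeta/s],\qquad\text{where }\zeta=(a^\top Qx)(x^\top b).
$$
Set $\hat\gamma=n/\bar s$. The middle term of (9) has mean zero, and the last has mean $O(d^{-2})$. So
$$
V_n=\hat\gamma+O(1/d).\tag{11}
$$

For the bias, we first show that $\mathrm{Cov}(\zeta,s)=O(1)$. Put $u=\Sigma^{1/2}Qa$, $w=\Sigma^{1/2}b$ and $H=\Sigma^{1/2}Q\Sigma^{1/2}$. Independence of the coordinates of $z$ gives
$$
\mathrm{Cov}(\zeta,s\mid Q)=2u^\top Hw+\sum_j(\mathbb Ez_j^4-3)\,u_jw_jH_{jj}=O(1).
$$
The conditional means of $\zeta$ and $s$ are $a^\top Q\Sigma b$ and $\mathrm{tr}(\Sigma Q)$. Their standard deviations are $O(d^{-1/2})$ and $O(d^{1/2})$, so their covariance is $O(1)$ as well.

Next,
$$
\mathbb E\big[|\zeta|(s-\bar s)^2/s\big]\le\|\zeta\|_4\,\|s-\bar s\|_4^2\,\|1/s\|_4=O(1).
$$
Multiply (9) by $n\zeta$ and take expectations. Using (10) to replace $\mathbb EQ$ by $B_n=\mathbb EQ_n$, we obtain
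$$
a^\top(I-B_n)b=\hat\gamma\,a^\top B_n\Sigma b+O(1/d)
$$
uniformly over unit vectors $a,b$. Since $\|(I+\hat\gamma\Sigma)^{-1}\|\le1$, it follows that
$$
\|B_n-(I+\hat\gamma\Sigma)^{-1}\|=O(1/d).\tag{12}
$$

Because $\mathrm{tr}B_n=d-n$, taking traces in (12) gives $N(\hat\gamma)=n+O(1)$. Both $\hat\gamma$ and $\gamma_n\in[\frac n{\kappa(d-n)},\frac n{d-n}]$ lie in a fixed compact subinterval of $(0,\infty)$. On that interval, the derivative of $N$ is at least a constant times $d$. Hence $|\hat\gamma-\gamma_n|=O(1/d)$.

Now (11) and (12) give $|V_n-\gamma_n|+\|B_n-\mathcal B_n\|=O(1/d)$. Both $\gamma_n$ and the smallest eigenvalue of $\mathcal B_n$ are bounded below, and $\alpha_n\le e^{-\eta d}$. The claim follows from (1).

### E.2 The case $n>d$

Write $X=Z\Sigma^{1/2}$ and $G=(Z^\top Z)^{-1}$. Then $B_n=0$ and $V_n=\mathrm{tr}(\Sigma^{-1}\mathbb EG)$. The columns $c_j$ of $Z$ are independent, and each satisfies (8).

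We have $G_{jj}=1/s_j$, where $s_j$ is now the squared distance from $c_j$ to the span of the other columns. By (8) and (9) with $\bar s=n-d+1$,
$$
\mathbb EG_{jj}=\frac1{n-d+1}+O(d^{-2}).
$$

For $j\ne k$, condition on the other $d-2$ columns. Let $\Pi$ project onto their orthogonal complement, which has dimension $r=n-d+2$. The vectors $u=\Pi c_j$ and $v=\Pi c_k$ are conditionally independent and centered. Inverting their $2\times2$ Gram matrix, whose determinant is $\|u\|^2s_k$, gives
$$
-G_{jk}=\frac{u^\top v}{\|u\|^2\|v\|^2}+\frac{(u^\top v)^3}{\|u\|^4\|v\|^2s_k}.\tag{13}
$$

For any unit vector $a$, (8) and Hölder's inequality give
$$
\mathbb E\frac{a^\top u}{\|u\|^2}=\mathbb E\frac{(a^\top u)(r-\|u\|^2)}{r\|u\|^2}=O(d^{-3/2}),
$$
and likewise for $v$. By independence, the first term of (13) has mean $O(d^{-3})$.

Applying (8) to the concatenation of $c_j$ and $c_k$ gives $\|u^\top v\|_4=O(\sqrt d)$. Each of $\|u\|^{-2}$, $\|v\|^{-2}$ and $1/s_k$ has $L^{16}$ norm $O(1/d)$. Since $\frac34+\frac4{16}=1$, Hölder's inequality bounds the mean of the second term of (13) by $O(d^{3/2-4})$.

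Thus $\mathbb EG_{jk}=O(d^{-5/2})$. Moreover, $\sum_{j,k}|(\Sigma^{-1})_{jk}|\le d\,\|\Sigma^{-1}\|_F\le d^{3/2}$. We conclude that
$$
V_n=\frac{\mathrm{tr}\,\Sigma^{-1}}{n-d+1}+O(1/d).
$$
The main term is bounded below by a positive constant, and it equals $(1+O(1/d))\,\mathcal M_n/\sigma^2$. ∎

## F Proofs for Section 5

**Proof of Proposition 2.** For $\Sigma=I$ we have $V_n=n/(d-n-1)$, so $N(V_n)=n+n/(d-1)$. For large $d$, the choice $n=d-2$ violates the first inequality and $n=1$ violates the second. Since $\gamma_n=n/(d-n)$, we also get $\mathrm{MSE}/\mathcal M_n\ge V_n/\gamma_n=1+1/(d-n-1)$ when $w^*=0$.

For the third inequality, take $\Sigma=\mathrm{diag}(1,\dots,1,\epsilon)$ and $n=d-3$. Let $q=g_d^\top(\sum_{j<d}g_jg_j^\top)^{-1}g_d$. As $\epsilon\to0$,
$$
\frac{\mathbb EP_{dd}}\epsilon=\mathbb E\frac q{1+\epsilon q}\to\mathbb Eq=n,\qquad\frac{h(\epsilon\gamma_{n+\theta})}\epsilon\to\frac{n+\theta}{2-\theta}.
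$$
So $B_n\succeq\mathcal B_{n+\theta}$ for all $\epsilon$ would force $n(1-\theta)\le\theta$, which is false for large $n$. Lemma 6 turns this example into a counterexample to the fourth inequality. ∎

**Proof of Corollary 2.** In the basis of right singular vectors of $D$, the matrix $SD$ is a Gaussian design with covariance $\Sigma$. The expected error is therefore $\mathrm{tr}(\Sigma B_n)$. By Lemma 6, and Lemma 5 applied to $\Sigma^{-1}$, this equals $(n-1)V'_{d-n}$. Theorem 2 places $V'_{d-n}$ between $\gamma'_{d-n}=1/\gamma_n$ and $\gamma'_{d-n+1}=1/\gamma_{n-1}$. The statement about the ratio is (7). ∎

**Proof of Corollary 3.** Append $\ell>n$ independent Gaussian features of variance $\rho/\ell$, and apply Theorem 2 in dimension $d+\ell$. The upper left $d\times d$ block of the residual projection is
$$
I-X^\top(XX^\top+\rho W_\ell/\ell)^{-1}X,
$$
where $W_\ell$ is an $n\times n$ standard Wishart matrix with $\ell$ degrees of freedom. This block has norm at most one, and as $\ell\to\infty$ it converges almost surely to $\rho(X^\top X+\rho I)^{-1}$.

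The equation defining $\gamma_k$ becomes $N(\gamma)+\ell\,h(\rho\gamma/\ell)=k$. Its left side is increasing in $\gamma$ and converges to $N(\gamma)+\rho\gamma$, so its root converges to $\tilde\gamma_k$. Bounded convergence completes the proof. ∎
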